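# The Limits of Fair Robustness via Domain Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training can leave one class far more vulnerable than another. Zhong and Tandon proposed to narrow this gap by training on convex combinations of samples from the same class, and analyzed the method for linear classifiers and Gaussian data. We determine how much disparity the method must leave. We allow arbitrary log-concave noise, measure risks on unmixed test inputs, and let $\rho>1$ denote the imbalance of the classes in prior and scale. For every $\rho$ and every mixing weight $\lambda\le 1/2$, we find the exact infimum of the ratio between the two class-wise adversarial risks. It equals $\rho^{\lambda}$ precisely when $\lambda\le(3-\sqrt5)/2$, and it grows as $\sqrt{\rho/\log\rho}$ when $\lambda=1/2$. Truncated Laplace noise gives matching examples. We also obtain the optimal exponent for mixing any number of samples, and an asymptotically sharp bound that covers every distribution of the mixing weights.

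## I. Introduction

Small perturbations of an input can change the prediction of an accurate classifier [1]. Adversarial training (AT) [2] defends against them by minimizing the worst-case loss in a neighborhood of each input. Its objective is an average over classes, and the resulting robustness is often distributed unevenly [3], [4]. Consider a screening system for a rare disease. It can have a small average robust error while remaining easy to fool on the patients who are ill. Avoiding such outcomes is known as the *fair robustness* problem.

Xu et al. [4] and Ma et al. [5] explain the disparity using linear classifiers on Gaussian mixtures. Hu et al. [6] isolate the role of class imbalance, for Gaussian and stable noise. The work closest to ours is that of Zhong and Tandon [7], who combine AT with *domain mixup*, that is, mixup [8] restricted to samples of the same class. Mixing with weight $\lambda$ multiplies a Gaussian variance by $\lambda^2+(1-\lambda)^2$. They use this to obtain a smaller gap between the class-wise risks, evaluated on mixed samples. Teney et al. [9] point out that same-class pairing leaves the class priors unchanged, and Chidambaram et al. [10] construct datasets on which ordinary mixup fails. To our knowledge, no lower bound on the disparity left by domain mixup is known beyond what can be read from the Gaussian formulas in [7].

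**Main Contributions.** We prove such bounds for all log-concave noise, in every dimension and at every perturbation radius, together with matching examples. For the two-sample method of [7], we determine the best possible ratio of class-wise risks at every imbalance and every weight. For instance, at an imbalance of $100$, midpoint mixup leaves a ratio above $7.9$ on every distribution in the model, and a ratio below $8.1$ is attainable. The Gaussian analysis suggests that the midpoint is the most effective weight. Our examples show that on other distributions a small weight can remove much more disparity. We then extend the analysis to $k$ samples and to random weights.

The main tool is a sharp inequality between the density of a weighted average of log-concave variables and the distribution function of one summand. Classical results on weighted sums [11], [12] compare tail probabilities. A trained threshold is determined by a ratio of densities, so a different comparison is needed here.

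## II. Preliminaries and Problem Statement

We consider labels $y\in\{-1,+1\}$, inputs $x\in\mathbb R^d$, and linear classifiers $f(x)=\operatorname{sign}(\langle w,x\rangle+b)$ with $w\neq0$. As in [4]–[7], all risks are population risks under the $0/1$ loss. Logarithms are natural.

**Definition 1 (Data Distribution).** Let $Z$ have a log-concave density on $\mathbb R^d$. Let $\boldsymbol\mu_\pm\in\mathbb R^d$, $\sigma_\pm>0$ and $\mathbb P(y=+1)=\alpha\in(0,1)$. Given the label,

$$
x=\begin{cases}\boldsymbol\mu_++\sigma_+Z,& y=+1,\\ -\boldsymbol\mu_--\sigma_-Z,& y=-1.\end{cases}
$$

The *imbalance* is

$$
\rho=\frac{\alpha\,\sigma_-}{(1-\alpha)\,\sigma_+}.
$$

The model of [7] is the case of standard Gaussian $Z$ with means parallel to the all-ones vector. The constant $K$ in that paper equals $d\log\rho$. Exchanging the classes inverts $\rho$, so we assume $\rho>1$.

**Class-wise Risks.** For $\epsilon\ge0$ and $c\in\{-1,+1\}$, let

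$$
R^{c}(f)=\mathbb P\big(\exists x':\|x'-x\|_\infty\le\epsilon,\ f(x')\ne c\ \big|\ y=c\big).
$$

The choice $\epsilon=0$ gives the natural risk, so every result below also covers natural training.

**Domain Mixup Training.** A mixed sample of class $c$ is $\sum_{i=1}^k\lambda_ix_i$, where the $x_i$ are independent samples of that class. The weights $\lambda=(\lambda_1,\dots,\lambda_k)$ are nonnegative and sum to one. They are either fixed or drawn independently of the inputs and the label. For $k=2$ we identify them with the smaller weight $\lambda\le1/2$. Let $R^c_{\rm mix}$ be the class-wise risk on mixed samples. Training minimizes

$$
R_{\rm mix}(f)=\alpha R^{+1}_{\rm mix}(f)+(1-\alpha)R^{-1}_{\rm mix}(f).
$$

Our lower bounds need much less than global optimality. We call $f$ *admissible* if

$$
\frac{\partial R_{\rm mix}}{\partial b}(f)=0,\qquad R^{\pm1}(f)>0,\qquad R^{+1}(f)+R^{-1}(f)\le1 .
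$$

The direction $w$ is arbitrary. The last condition only excludes classifiers that a biased coin beats on both classes.

**Quantifying the Remaining Disparity.** The *risk ratio* of $f$ is $r(f)=\max_cR^c(f)/\min_cR^c(f)$. It determines the additive gap relative to the worst-class risk:

$$
\Delta(f)=|R^{+1}(f)-R^{-1}(f)|=\Big(1-\frac1{r(f)}\Big)\max_cR^c(f). \tag{1}
$$

A relative measure is necessary, because moving the classes apart sends $\Delta$ to zero without balancing their risks. If one risk vanishes, then $\Delta$ already equals the worst-class risk.

Two elementary baselines follow from standard properties of log-concave densities. They are proved in Appendix A.

**Proposition 1 (No Mixup).** *If $k=1$, every admissible classifier has $r(f)\ge\rho$, and this bound is tight.*

For fixed weights, the mixed data also satisfy Definition 1, with the same $\rho$. So if the risks are evaluated on mixed samples, as in [7], their ratio obeys the same bound. Getting below $\rho$ is possible only because training and test inputs have different distributions.

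**Proposition 2 (Gaussian Noise).** *Let $Z$ be Gaussian and put $g(\lambda)=\sum_i\lambda_i^2$. For fixed weights, every admissible classifier has $r(f)\ge\rho^{g(\lambda)}$, and this bound is tight. For random weights, $r(f)\ge\rho^{1/k}$.*

**Problem Statement.** Fix $d,\epsilon,\alpha,\sigma_\pm$ and the weights. Define the *disparity floor* $r^*_\lambda$ as the infimum of $r(f)$ over all means, all log-concave $Z$ and all admissible $f$. No analysis of domain mixup can establish a ratio below $r^*_\lambda$ on even one of these distributions. Our goal is to compute this floor.

## III. Main Results and Discussion

We first give the exact floor for two samples (Theorem 3). We then treat $k$ samples with fixed weights (Theorem 4), and finally arbitrary random weights (Theorem 5).

For $k\ge2$ positive weights, let $D$ be uniform on the probability simplex in $\mathbb R^k$, and define

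$$
\kappa_\lambda(u)=u^{k-1}\,\mathbb E\exp\Big(u\sum_{i}D_i/\lambda_i\Big),\qquad u>0. \tag{2}
$$

Up to a constant factor, this is the result of mixing the unnormalized density $e^z\mathbf 1\{z\ge0\}$. For two samples it is proportional to $e^{u/\lambda}-e^{u/(1-\lambda)}$ when $\lambda<1/2$, and it equals $ue^{2u}$ when $\lambda=1/2$. For $r\ge1$, set

$$
\Psi_\lambda(r)=\sup\Big\{\frac{\kappa_\lambda(u')}{\kappa_\lambda(u)}\ :\ u>0,\ \frac{e^{u'}-1}{e^u-1}=r\Big\}. \tag{3}
$$

This is a continuous increasing bijection of $[1,\infty)$, by Lemma 3 in Appendix A.

**Theorem 3 (Exact Floor for Domain Mixup).** *Let $k=2$ and $0<\lambda\le1/2$. For all $d,\epsilon,\alpha,\sigma_\pm$ with $\rho>1$,*

$$
r^*_\lambda=\Psi_\lambda^{-1}(\rho).
$$

*The infimum is approached by distributions with symmetric noise on which $f$ is the unique global minimizer of $R_{\rm mix}$ among linear classifiers. Moreover:*

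1. *If $\lambda\le(3-\sqrt5)/2\approx0.382$, then $r^*_\lambda=\rho^\lambda$. For larger $\lambda$, we have $r^*_\lambda<\rho^\lambda$.*
2. *Let $\beta_0=\max_{u>0}(1-e^{-u})^2/u\approx0.407$. As $\rho\to\infty$,*

$$
r^*_{1/2}=(1+o(1))\sqrt{\frac{2\rho}{\beta_0\log\rho}} .
$$

The proof is in Appendix B.

**Remark 1.** By (1), every admissible classifier satisfies

$$
\Delta(f)\ge\Big(1-\frac1{\Psi^{-1}_\lambda(\rho)}\Big)\max_cR^c(f),
$$

and the coefficient is optimal. This is a limit of the training method, since every direction $w$ has an intercept that makes the two risks equal.

**Remark 2.** The Gaussian exponent $g(\lambda)$ is smallest at the midpoint and tends to $1$ as $\lambda\to0$. The exponent in Theorem 3 tends to $0$ instead. The extremal noise has density proportional to $e^{-|z|}$ on $[-L,L]$, with $L$ large. Near an edge of this interval, the heavily weighted sample cannot move further out. Moving the mixed point outward by $h$ then requires moving the other sample by about $h/\lambda$. The log-density seen in training is therefore about $1/\lambda$ times as steep as the one seen in testing, and the imbalance displaces the threshold correspondingly less.

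We next ask how much can be gained by mixing more samples. Write $\lambda_{\min}=\min_i\lambda_i$ and

$$
c_\lambda(u)=(1-e^{-u})\frac{\kappa_\lambda'(u)}{\kappa_\lambda(u)},\qquad C_\lambda=\sup_{u>0}c_\lambda(u).
$$

**Theorem 4 (Optimal Exponent for $k$ Samples).** *For any $k\ge2$ fixed positive weights,*

$$
\rho^{1/C_\lambda}\le r^*_\lambda\le\rho^{\lambda_{\min}},\qquad \frac1{\lambda_{\min}}\le C_\lambda\le\frac1{\lambda_{\min}}+k-1 .
$$

*The exponent $1/C_\lambda$ is optimal: $\log r^*_\lambda/\log\rho\to1/C_\lambda$ as $\rho\downarrow1$.*

The proof is in Appendix C.

**Remark 3.** For equal weights,

$$
C_\lambda=\max_{u>0}\,(1-e^{-u})\Big(k+\frac{k-1}u\Big)<1.3\,k .
$$

For $k=2$ the maximum is approximately $2.218$, so midpoint mixup always leaves $r(f)\ge\rho^{0.45}$. Reaching a ratio $r$ with equal weights requires at least $\log\rho/(1.3\log r)$ samples per mixed input.

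Since the floor tends to $1$ as $\lambda_{\min}\to0$, a bound valid for all weights must involve a further quantity. The size of the risks suffices.

**Theorem 5 (Arbitrary Mixing Distributions).** *Let the $k\ge2$ weights have any distribution. If $f$ is admissible and $\delta=\sqrt{R^{+1}(f)R^{-1}(f)}$, then*

$$
\log r(f)\ \ge\ \frac{\log\rho}{2k-1+(k-1)\log(1/\delta)} .
$$

*For all $k,d,\epsilon,\alpha,\sigma_\pm$ with $\rho>1$, there is a sequence of data distributions and fixed weights whose unique global minimizers satisfy $\delta\to0$ and make the ratio of the two sides tend to $1$.*

The proof is in Appendix D.

**Remark 4.** Theorem 5 covers Beta and Dirichlet weights, mixing only a fraction of the data, and weights tuned with full knowledge of the distribution. For fixed $k$ and $\rho$, a ratio of $1+\eta$ requires $\delta\le e^{-\Omega(1/\eta)}$ as $\eta\to0$. Domain mixup can thus nearly equalize the two risks only when both are already exponentially small.

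**Numerical Illustration.** Table I evaluates Propositions 1 and 2 and Theorem 3. Its entries are best cases, and a given distribution may have a larger ratio.

| Weight | Gaussian noise | All log-concave noise |
|---|---|---|
| No mixup | 100 | 100 |
| $\lambda=1/2$ | 10.0 | 8.0 |
| $\lambda=1/3$ | 12.9 | 4.6 |
| $\lambda=1/10$ | 43.7 | 1.6 |

*Table I. Infimum of the class-wise risk ratio at imbalance $\rho=100$.*

## IV. Conclusion

We determined the least class-wise disparity that two-sample domain mixup can leave for linear classifiers under log-concave noise. For $k$ samples we found the optimal exponent, and for arbitrary random weights we found the sharp leading dependence on the risk level. The exact floor at each fixed $\rho$ for general $k$ remains open. Our results concern the population $0/1$ objective with the same mixing distribution in both classes. They do not address surrogate losses or nonlinear classifiers.

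## Appendix A. Common Tools and Proofs of Propositions 1 and 2

Throughout, $p$ is an upper semicontinuous log-concave density on $\mathbb R$, $P$ is its distribution function, and $I$ is the interior of its support. For independent $\xi_i\sim p$, we write $p_\lambda$ and $P_\lambda$ for the density and distribution function of $S=\sum_i\lambda_i\xi_i$. Derivatives are right derivatives unless stated otherwise. A function has *type $(+,-)$* if it is nonnegative to the left of some point of $[-\infty,\infty]$ and nonpositive to the right of it.

We use five standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [13].
- **(F2)** The ratio $M=P/p$ is nondecreasing on $I$. Equivalently, $(\log p)'\le p/P$ [14].
- **(F3)** If $G$ is log-concave and $\ell,Q>0$, then $G(v+\ell)/G(v)$ is nonincreasing where $G(v)>0$. Hence $u\mapsto QG(-u)-G(\ell-u)$ has type $(+,-)$ [15].
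- **(F4)** Let $B$ be integrable, of bounded support and of type $(+,-)$, with $\int B\ge0$. Then $\int B\omega\ge0$ for every bounded nonincreasing $\omega\ge0$. Indeed, $B\omega\ge\omega(u_0)B$, where $u_0$ is the point of sign change.
- **(F5)** (Bathtub principle [16].) Let $q(z)=e^z\mathbf 1\{z\ge-\tau\}$ with $\tau>0$. Suppose $0\le p(z)\le e^z$ for $z\le0$ and $\int_{-\infty}^0p=1-e^{-\tau}$. If $H\ge H(-\tau)$ to the left of $-\tau$ and $H\le H(-\tau)$ to the right, then $\int_{-\infty}^0pH\ge\int_{-\infty}^0qH$. Indeed, $(p-q)(H-H(-\tau))\ge0$ on $(-\infty,0]$.

For fixed weights, $p_\lambda$ is log-concave, is positive and continuous on $I$, and is at most $k\max p$. For random weights it is an average of such functions, so it is still positive and continuous on $I$.

**Lemma 1 (Reduction).** *For every admissible $f$ there are a log-concave density $p$ and points $s<t$ in $I$ with*

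$$
p_\lambda(t)=\rho\,p_\lambda(s),\qquad \frac{P(t)}{P(s)}\le r(f),\qquad P(s)P(t)\ge R^{+1}(f)R^{-1}(f).
$$

*If $Z$ is Gaussian, so is $p$.*

*Proof.* Let $p$ be the density of $\langle w,Z\rangle$, and put

$$
z_\pm=\frac{\epsilon\|w\|_1-\langle w,\boldsymbol\mu_\pm\rangle\mp b}{\sigma_\pm}. \tag{4}
$$

Then $R^{\pm1}=P(z_\pm)$ and $R_{\rm mix}=\alpha P_\lambda(z_+)+(1-\alpha)P_\lambda(z_-)$. Both test risks lie in $(0,1)$, so $z_\pm\in I$. Stationarity in $b$ reads $p_\lambda(z_-)=\rho\,p_\lambda(z_+)$. In particular, $z_+\ne z_-$.

If $z_+<z_-$, take $(s,t)=(z_+,z_-)$. Otherwise reflect $p$ and take $(s,t)=(-z_+,-z_-)$. The new distribution function has $P(s)=1-R^{+1}$ and $P(t)=1-R^{-1}$, where $R^{-1}<R^{+1}$. Since $R^{+1}+R^{-1}\le1$, we have

$$
\frac{1-R^{-1}}{1-R^{+1}}\le\frac{R^{+1}}{R^{-1}},\qquad (1-R^{+1})(1-R^{-1})\ge R^{+1}R^{-1}. \qquad\blacksquare
$$

**Lemma 2 (Realization).** *Fix $d,\epsilon,\alpha,\sigma_\pm$ and the weights. Let $p$ be symmetric, and let $s<t<0$ be points of $I$ with $p_\lambda(t)=\rho\,p_\lambda(s)$ and $kP(t)<\frac12\min(\alpha,1-\alpha)$. Then, for some data distribution with symmetric noise, $R_{\rm mix}$ has a unique minimizer among linear classifiers. This minimizer is admissible, and its test risks are $P(s)$ and $P(t)$.*

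*Proof.* Let $Z$ have independent coordinates, the first with density $p$ and the others standard Gaussian. Take $\boldsymbol\mu_\pm=\mu e_1$ with $\mu=\epsilon-(\sigma_+s+\sigma_-t)/2>0$. By (4),

$$
\sigma_+z_++\sigma_-z_-=2\epsilon\|w\|_1-2\mu w_1. \tag{5}
$$

For $w=e_1$, one intercept gives $(z_+,z_-)=(s,t)$. By a union bound, its mixup risk is at most $P_\lambda(t)\le kP(t)<\frac12\min(\alpha,1-\alpha)$.

Consider a classifier that is at least as good. Symmetry of the noise forces $z_\pm<0$. Hence $w_1>0$ by (5), and we rescale so that $w_1=1$.

Suppose $w\ne e_1$. The projected mixed noise is then $S+N$, where $N$ is an independent, centered, nondegenerate Gaussian. The density $p_\lambda$ is symmetric and unimodal. So for $z<0$, the function $P_\lambda(z+u)+P_\lambda(z-u)$ is nondecreasing in $u\ge0$, with limit $1>2P_\lambda(z)$. It follows that $\mathbb P(S+N\le z)>P_\lambda(z)$. By (5), we can pass to $w=e_1$ while keeping $z_+$ fixed and not increasing $z_-$. This strictly lowers the risk.

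For $w=e_1$, the risk is convex in $b$ on the interval where $z_\pm<0$, and its derivative vanishes at $(s,t)$. Since $p_\lambda(t)>p_\lambda(s)$, log-concavity makes $p_\lambda$ strictly increasing near $s$. The minimizer is therefore unique. ∎

**Proof of Propositions 1 and 2.** Take $p,s,t$ from Lemma 1. By (F2), $p(t)/p(s)\le P(t)/P(s)\le r(f)$. For $k=1$ this gives $\rho\le r(f)$.

For Gaussian $p$ and fixed weights, $p_\lambda\propto p^{1/g(\lambda)}$. Hence

$$
\frac{p_\lambda(t)}{p_\lambda(s)}\le r(f)^{1/g(\lambda)}\le r(f)^k.
$$

The bound $p_\lambda(t)\le r(f)^kp_\lambda(s)$ survives averaging over the weights.

For tightness, apply Lemma 2 to the standard Gaussian with $s^2-t^2=2g(\lambda)\log\rho$ and $t\to-\infty$. Since $P(z)\sim p(z)/|z|$ as $z\to-\infty$, we get $P(t)/P(s)\to\rho^{g(\lambda)}$. The case $k=1$ has $g=1$. ∎

**Lemma 3 (Extremal Family).** *Fix $k\ge2$ positive weights.*

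*(a) We have $1\le c_\lambda(u)\le k-1+1/\lambda_{\min}$, and $c_\lambda(u)\to1/\lambda_{\min}$ as $u\to\infty$. For $r,r'\ge1$,*

$$
r'\,\Psi_\lambda(r)\le\Psi_\lambda(rr')\le (r')^{C_\lambda}\,\Psi_\lambda(r). \tag{6}
$$

*In particular, $\Psi_\lambda$ is a continuous increasing bijection of $[1,\infty)$.*

*(b) If $0<u<u'$ and $\kappa_\lambda(u')=\rho\,\kappa_\lambda(u)$, then some data distribution with symmetric noise has a unique global minimizer $f$, which is admissible and has $r(f)=(e^{u'}-1)/(e^u-1)$.*

*Proof.* (a) Let $Y=\sum_iD_i/\lambda_i$. By (2),

$$
\frac{\kappa_\lambda'(u)}{\kappa_\lambda(u)}=\frac{k-1}u+\frac{\mathbb E[Ye^{uY}]}{\mathbb E[e^{uY}]}.
$$

The last term lies in $[1,1/\lambda_{\min}]$ and tends to the essential supremum of $Y$, which is $1/\lambda_{\min}$. The claims on $c_\lambda$ follow from $u/(1+u)\le1-e^{-u}\le\min(u,1)$. Next,

$$
\frac{d\log\kappa_\lambda(u)}{d\log(e^u-1)}=c_\lambda(u). \tag{7}
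$$

Integrating (7) and taking suprema gives (6). Finally, $\Psi_\lambda(1)=1$.

(b) Let $p(z)\propto e^{-|z|}\mathbf 1\{|z|\le L\}$. For $0\le v\le L$,

$$
P(-L+v)=\frac{e^v-1}{2(e^L-1)}. \tag{8}
$$

If $v\le\lambda_{\min}L$, the condition $S=-L+v$ forces every $\xi_i\le0$. Parametrizing this slice by $\xi_i=-L+vD_i/\lambda_i$ shows that $p_\lambda(-L+v)\propto\kappa_\lambda(v)$. For large $L$, Lemma 2 applies with $s=-L+u$ and $t=-L+u'$. ∎

## Appendix B. Proof of Theorem 3

By Lemma 1, the bound $r^*_\lambda\ge\Psi^{-1}_\lambda(\rho)$ follows from the inequality

$$
\frac{p_\lambda(t)}{p_\lambda(s)}\le\Psi_\lambda\Big(\frac{P(t)}{P(s)}\Big)\qquad\text{for all } s<t\text{ in }I. \tag{9}
$$

Steps 1–4 prove (9). The inequality is unchanged when $p$ is multiplied by a constant or the variable undergoes an increasing affine map. We may assume that the support of $p$ is bounded below. The general case follows by applying (9) to $p\mathbf 1_{[-N,\infty)}$ and letting $N\to\infty$, using monotone convergence and the continuity of $\Psi_\lambda$.

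Put $m=1/(1-\lambda)$ and $n=1/\lambda$, so that $1<m\le2\le n$ and $n/(n-1)=m$. Sums over $j$ have the two terms $j=m$ and $j=n$, even when $m=n$. Splitting according to which of the two samples lies below $x$ gives

$$
p_\lambda(x)=\sum_j j\int_0^\infty p(x-u)\,p\big(x+(j-1)u\big)\,du. \tag{10}
$$

Let $z^*$ be the leftmost maximizer of $p$.

**Step 1: points to the right of the mode.** Suppose $s\ge z^*$, and let $r=P(t)/P(s)$. On $u\ge0$, the function $rp(s-u)-p(t-u)$ has integral zero and, by (F3), type $(+,-)$. The function $\omega(u)=\sum_jj\,p(s+(j-1)u)$ is nonincreasing and is at least $\sum_jj\,p(t+(j-1)u)$. By (10) and (F4),

$$
p_\lambda(t)\le\int_0^\infty p(t-u)\omega(u)\,du\le r\int_0^\infty p(s-u)\omega(u)\,du=r\,p_\lambda(s).
$$

Since $r\le\Psi_\lambda(r)$, this proves (9) for $s\ge z^*$. If $s<z^*<t$, we can split the interval at $z^*$ and use the left inequality in (6). It therefore remains to treat $t\le z^*$.

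**Step 2: a common weight for the two integrals.** Now $p(t)>p(s)$, so we can normalize to $s=0$, $t=\ell$, $p(0)=1$ and $p(\ell)=e^\ell$. Let $\phi(z)=e^{-z}p(z)$. This function is log-concave with $\phi(0)=\phi(\ell)=1$. It is nondecreasing on $(-\infty,0]$, at least $1$ on $[0,\ell]$, and nonincreasing on $[\ell,\infty)$.

Let $\theta$ be the left derivative of $\log p$ at $\ell$. Then $0\le\theta\le1$, and concavity gives

$$
\phi(\ell+z)\le e^{-(1-\theta)z}\quad(z\in\mathbb R),\qquad \phi(\ell+v)\le e^{-(1-\theta)\ell}\phi(v)\quad(v\ge\ell). \tag{11}
$$

Define $\phi_L(z)=\phi(\min(z,0))$, $\phi_R(z)=\phi(\max(z,\ell))$ and

$$
a_j(u)=je^{(j-2)u},\qquad W_0(u)=\sum_ja_j(u),\qquad W(u)=\sum_ja_j(u)\,\phi_R\big((j-1)u\big).
$$

In this notation, (10) becomes

$$
p_\lambda(x)=e^{2x}\sum_j\int_0^\infty a_j(u)\,\phi(x-u)\,\phi\big(x+(j-1)u\big)\,du .
$$

We claim that

$$
p_\lambda(0)\ge\int_0^\infty\phi_L(-u)W(u)\,du,\qquad p_\lambda(\ell)\le e^{2\ell}\int_0^\infty\phi_L(\ell-u)W(u)\,du. \tag{12}
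$$

The first inequality holds because $\phi\ge\phi_R$ on $[0,\infty)$. For the second, write $v=(j-1)u$. We compare $\phi(\ell-u)\phi(\ell+v)$ with $\phi_L(\ell-u)\phi_R(v)$ in three regions.

- *If $u\ge\ell$,* the first factors agree, and $\phi(\ell+v)=\phi_R(\ell+v)\le\phi_R(v)$.
- *If $u<\ell\le v$,* then (11) gives $\phi(\ell-u)\phi(\ell+v)\le\phi(v)=\phi_L(\ell-u)\phi_R(v)$.
- *If $u<\ell$ and $v<\ell$,* the second product equals $1$, and (11) bounds the first by $e^{-(1-\theta)(j-2)u}$.

In the third region we must add the two values of $j$ before comparing. Substitute $\zeta=nu$ for $j=n$ and $\zeta=-mu$ for $j=m$. The contribution of this region to $e^{-2\ell}p_\lambda(\ell)$ is at most

$$
\int_0^{\ell/(n-1)}ne^{\theta(n-2)u}du+\int_0^\ell me^{\theta(m-2)u}du=\int_{-m\ell}^{m\ell}e^{\theta(1-2\lambda)\zeta}\,d\zeta .
$$

The last interval is symmetric, so the integral is nondecreasing in $\theta\in[0,1]$. Its value at $\theta=1$ is exactly the contribution of the region to $\int\phi_L(\ell-u)W(u)\,du$. This proves (12).

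**Step 3: comparison with a truncated exponential.** We have $p(z)\le e^z$ for $z\le0$, and the support is bounded below. Thus $P(0)=1-e^{-\tau}$ for some $\tau\in(0,\infty)$. Let $q(z)=e^z\mathbf 1\{z\ge-\tau\}$ and

$$
Q=\frac{q_\lambda(\ell)}{q_\lambda(0)}=\frac{\kappa_\lambda(\tau+\ell)}{\kappa_\lambda(\tau)},
$$

where $q_\lambda$ is defined by (10). Since $e^{-nu}\kappa_\lambda(u)$ is increasing, $Q\ge e^{n\ell}\ge e^{m\ell}$.

Put $B(u)=Q\phi_L(-u)-e^{2\ell}\phi_L(\ell-u)$. A shift of variable gives

$$
\int_0^\infty BW_0=\int_{-\infty}^0p(z)H(z)\,dz-e^{2\ell}\int_0^\ell W_0,\qquad H(z)=\sum_jj\,(Q-e^{j\ell})\,e^{-(j-1)z}.
$$

The function $H$ is nonincreasing. By (F5), the right side does not increase when $p$ is replaced by $q$. After that replacement it equals $Qq_\lambda(0)-q_\lambda(\ell)=0$. Hence $\int_0^\infty BW_0\ge0$.

**Step 4: conclusion of (9).** The function $\phi_L$ is log-concave, so $B$ has type $(+,-)$ by (F3). With $\pi=a_n/W_0$, we have

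$$
\frac{W(u)}{W_0(u)}=\pi(u)\,\phi_R\big((n-1)u\big)+\big(1-\pi(u)\big)\,\phi_R\big((m-1)u\big).
$$

Both values of $\phi_R$ are nonincreasing in $u$, and the weight $\pi$ on the smaller one is nondecreasing. So $W/W_0$ is nonincreasing. Applying (F4) to $BW_0$ gives $\int_0^\infty BW\ge0$, and then (12) gives $p_\lambda(\ell)\le Qp_\lambda(0)$.

Finally, $p(z)\ge e^z$ on $[0,\ell]$, so

$$
\frac{P(\ell)}{P(0)}\ge\frac{e^\ell-e^{-\tau}}{1-e^{-\tau}}=\frac{e^{\tau+\ell}-1}{e^\tau-1}.
$$

Therefore $Q\le\Psi_\lambda(P(\ell)/P(0))$, which proves (9).

**Step 5: matching examples.** Let $r>\Psi_\lambda^{-1}(\rho)$. By (3), there are $u<u'$ with $e^{u'}-1=r(e^u-1)$ and $\kappa_\lambda(u')>\rho\,\kappa_\lambda(u)$. Decrease $u'$ until $\kappa_\lambda(u')=\rho\,\kappa_\lambda(u)$. Lemma 3(b) then gives a unique global minimizer with $r(f)<r$. Hence $r^*_\lambda=\Psi_\lambda^{-1}(\rho)$.

**Step 6: proof of item 1.** Let $\nu=n-m$. Then $\nu\ge1$ exactly when $\lambda\le(3-\sqrt5)/2$. Direct differentiation gives

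$$
c_\lambda(u)=(1-e^{-u})\Big(n+\frac{\nu}{e^{\nu u}-1}\Big),
$$

where the fraction means $1/u$ if $\nu=0$.

If $\nu\ge1$, the fraction is at most $1/(e^u-1)$, so $c_\lambda(u)\le n(1-e^{-u})+e^{-u}\le n$. Also $c_\lambda(u)\to n$ as $u\to\infty$. By (7), $\Psi_\lambda(r)=r^n$, and so $r^*_\lambda=\rho^\lambda$.

If $\nu<1$, then $c_\lambda(u)>n$ for all large $u$. Hence $\Psi_\lambda(r)>r^n$ for every $r>1$, and so $r^*_\lambda<\rho^\lambda$.

**Step 7: proof of item 2.** Substituting $v=e^u-1$ gives

$$
\Psi_{1/2}(r)=\sup_{v>0}\frac{(1+rv)^2\log(1+rv)}{(1+v)^2\log(1+v)},\qquad \beta_0=\max_{v>0}\frac{v^2}{(1+v)^2\log(1+v)} .
$$

Fixing $v$ at a maximizer for $\beta_0$ shows that $\Psi_{1/2}(r)\ge(\beta_0-o(1))r^2\log r$.

For $v\ge r^{-1/2}$, the bound $\log(1+rv)\le\log r+\log(1+v)$ shows that the quotient is at most $(1+r^{-1/2})^2r^2(\beta_0\log r+1)$. For $v<r^{-1/2}$, the bound $\log(1+rv)\le r\log(1+v)$ shows that it is at most $4r^2$. Thus $\Psi_{1/2}(r)\sim\beta_0r^2\log r$, and inverting this relation proves item 2. ∎

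## Appendix C. Proof of Theorem 4

We show that

$$
(\log p_\lambda)'(x)\le C_\lambda\,\frac{p(x)}{P(x)}\qquad(x\in I) \tag{13}
$$

whenever the support of $p$ is bounded below. Integration gives $p_\lambda(t)/p_\lambda(s)\le(P(t)/P(s))^{C_\lambda}$. This extends to all $p$ by truncation, as in Appendix B. Lemma 1 then yields $r^*_\lambda\ge\rho^{1/C_\lambda}$. Write $\psi=(\log p)'$.

**Case 1: $\psi(x)\le0$.** This case needs no assumption on the support. The function $M=P/p$ is nondecreasing and locally Lipschitz on $I$, with $M'=1-\psi M$. On the interval where $\psi\le0$, the derivative $M'$ is nondecreasing and at least $1$. To the left of that interval, $M'<1$. Hence

$$
M(z)\ge M(x)+M'(x)(z-x)\qquad(z\in I),
$$

and so $\sum_i\lambda_iM(\xi_i)\ge M(x)$ whenever $S=x$.

Let $G_i$ be the density of $S-\lambda_i\xi_i$. Given $S=x$, the variable $\xi_i$ has density $p(z)G_i(x-\lambda_iz)/p_\lambda(x)$. Therefore

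$$
P_\lambda(x)=\lambda_i\int P(z)\,G_i(x-\lambda_iz)\,dz\ \ge\ \lambda_i\,p_\lambda(x)\,\mathbb E[M(\xi_i)\mid S=x].
$$

Summing over $i$ gives $kP_\lambda(x)\ge p_\lambda(x)M(x)$. By (F2) applied to $p_\lambda$,

$$
(\log p_\lambda)'(x)\le\frac{p_\lambda(x)}{P_\lambda(x)}\le k\,\frac{p(x)}{P(x)} . \tag{14}
$$

Since $k\le1/\lambda_{\min}\le C_\lambda$, this proves (13).

**Case 2: $\psi(x)>0$.** Normalize so that $x=0$, $p(0)=1$ and $\psi(0)=1$. Then $p(z)\le e^z$ everywhere. Define $\tau$ by $P(0)=1-e^{-\tau}$, and let $q(z)=e^z\mathbf 1\{z\ge-\tau\}$. Let $\hat p$ equal $p$ on $(-\infty,0]$ and $e^z$ on $(0,\infty)$. Both $q$ and $\hat p$ are log-concave and nondecreasing.

Fix $\ell>0$ and put $Q=\kappa_\lambda(\tau+\ell)/\kappa_\lambda(\tau)$. For $h_1,\dots,h_k\in\{q,\hat p,p\}$, let $U$ be the convolution of the functions $\lambda_i^{-1}h_i(\cdot/\lambda_i)$. It is finite because all supports are bounded below. Define

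$$
\mathcal L(h_1,\dots,h_k)=QU(0)-U(\ell).
$$

Then $\mathcal L(q,\dots,q)=0$. If all arguments but the $i$th are fixed, then

$$
\mathcal L=\int h_iB,\qquad B(z)=QG(-\lambda_iz)-G(\ell-\lambda_iz),
$$

where $G$ is the convolution of the other $k-1$ factors. By (F1) and (F3), $B$ has type $(+,-)$. It vanishes for large $z$. We now replace the arguments one at a time, keeping $\mathcal L\ge0$.

*First replace each $q$ by $\hat p$.* During this stage $G$ is nondecreasing, and its support is a half-line starting at some $v_0<0$. Where $G(v)>0$, the positive part of $QG(v)-G(v+\ell)$ equals $G(v)\,(Q-G(v+\ell)/G(v))_+$, which is nondecreasing in $v$. Elsewhere it is zero. So the positive part of $B$ is nonincreasing.

We have $B(z)<0$ whenever $-\lambda_iz\in(v_0-\ell,v_0)$, and $q$ is positive at these points. Since $\int qB\ge0$, the function $B$ must be positive somewhere in $[-\tau,\infty)$. Thus $B(-\tau)>0$. It follows that $B\ge B(-\tau)$ to the left of $-\tau$ and $B\le B(-\tau)$ to the right. As $\hat p=q$ on $(0,\infty)$, (F5) gives $\int\hat pB\ge\int qB\ge0$.

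*Then replace each $\hat p$ by $p$.* We have $p=\hat p\,\omega$, where $\omega=1$ on $(-\infty,0]$ and $\omega(z)=e^{-z}p(z)$ for $z>0$. This $\omega$ is nonincreasing. By (F4) applied to $\hat pB$, the inequality $\int\hat pB\ge0$ implies $\int pB\ge0$. This stage is the usual preservation of the likelihood ratio order under log-concave convolution [17].

We conclude that $p_\lambda(\ell)\le Qp_\lambda(0)$. Letting $\ell\downarrow0$ gives

$$
(\log p_\lambda)'(0)\le\frac{\kappa_\lambda'(\tau)}{\kappa_\lambda(\tau)}=c_\lambda(\tau)\,\frac{p(0)}{P(0)},
$$

which proves (13).

**Matching examples.** For $u>0$, let $u'$ solve $\kappa_\lambda(u')=\rho\,\kappa_\lambda(u)$, and take $f$ from Lemma 3(b). By (7), $\log\rho/\log r(f)$ is a weighted average of $c_\lambda$ over $[u,u']$. Letting $u\to\infty$ gives $r^*_\lambda\le\rho^{\lambda_{\min}}$.

If instead $u$ is fixed and $\rho\downarrow1$, the average tends to $c_\lambda(u)$. Taking the supremum over $u$ and using the lower bound gives $\log r^*_\lambda/\log\rho\to1/C_\lambda$. The bounds on $C_\lambda$ are in Lemma 3(a). ∎

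## Appendix D. Proof of Theorem 5

**Lower bound.** We first prove that, for all fixed weights,

$$
(\log p_\lambda)'(x)\le\Big(2k-1+(k-1)\log\frac1{P(x)}\Big)\frac{p(x)}{P(x)}\qquad(x\in I). \tag{15}
$$

The right side increases with $k$, so zero weights can be discarded. The case of a single weight is (F2). If $(\log p)'(x)\le0$, then (15) follows from (14). So assume that $p$ is nondecreasing on $(-\infty,x]$.

Let $x_0=x-M(x)$. We claim that $p(x_0)\ge p(x)/e$, which is the classical bound for distributions with increasing failure rate [18]. To check it, let $T\ge0$ satisfy $\mathbb P(T\ge u)=p(x-u)/p(x)$, so that $\mathbb ET=M(x)$. The function $V(u)=-\log\mathbb P(T\ge u)$ is convex, and $\mathbb P(V(T)>v)\le e^{-v}$. Jensen's inequality gives $V(\mathbb ET)\le\mathbb EV(T)\le1$, as claimed.

By (F2) and the monotonicity of $p$ to the left of $x$, we have $\max p\le p(x)/P(x)$. On the hyperplane $\sum_i\lambda_iz_i=x$, at least one coordinate satisfies $z_i\le x$. Hence, on that hyperplane,

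$$
\prod_ip(z_i)\le\frac{p(x)^k}{P(x)^{k-1}}\le A\,p(x_0)^k,\qquad A=\frac{e^k}{P(x)^{k-1}} .
$$

For $0<\beta<1$, log-concavity now gives

$$
\prod_ip\big(x_0+\beta(z_i-x_0)\big)\ge p(x_0)^{k(1-\beta)}\prod_ip(z_i)^\beta\ge A^{-(1-\beta)}\prod_ip(z_i).
$$

This contraction maps the hyperplane at level $x$ onto the one at level $x-(1-\beta)M(x)$, with Jacobian $\beta^{k-1}$. Integrating over the hyperplane yields

$$
p_\lambda\big(x-(1-\beta)M(x)\big)\ge\beta^{k-1}A^{-(1-\beta)}\,p_\lambda(x).
$$

Letting $\beta\uparrow1$ bounds the left derivative of $\log p_\lambda$ at $x$ by $(k-1+\log A)/M(x)$. The right derivative is no larger, so (15) follows.

Integrating (15) from $s$ to $t$ gives

$$
p_\lambda(t)\le p_\lambda(s)\,\Big(\frac{P(t)}{P(s)}\Big)^{2k-1-\frac{k-1}{2}\log(P(s)P(t))}.
$$

The last factor does not depend on the weights, so the inequality survives averaging over them. Lemma 1 now gives the stated bound.

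**Matching examples.** Fix $\eta\in(0,1)$, and let $p(z)\propto e^{-|z|}\mathbf 1\{|z|\le L\}$ with $L$ large. Take

$$
\lambda_2=\dots=\lambda_k=\gamma=\frac{\eta}{(k-1)L},\qquad \lambda_1=1-\frac\eta L .
$$

Let $h_L$ be the density of $\xi_2+\dots+\xi_k$. As $L\to\infty$, it converges pointwise to the density of a sum of $k-1$ Laplace variables, which is $e^{-|v|}$ times a polynomial in $|v|$. So there is $v_0>0$ such that $h_L(-v_0+1)\ge e^{1-\eta}h_L(-v_0)>0$ for all large $L$. By log-concavity,

$$
h_L(v')\ge e^{(1-\eta)(v'-v)}h_L(v)\qquad(v\le v'\le-v_0). \tag{16}
$$

Put $t=-L+\eta(1-\eta)$. We have

$$
p_\lambda(x)=\gamma^{-1}\,\mathbb E\,h_L\big((x-\lambda_1\xi_1)/\gamma\big),\qquad \lambda_1\xi_1\ge-L+\eta .
$$

For $x\le t$, the argument of $h_L$ is at most $-\eta(k-1)L$, which is below $-v_0$ for large $L$. By (16), $p_\lambda(t)\ge e^{(1-\eta)(t-x)/\gamma}p_\lambda(x)$ for all $x\le t$. For large $L$, continuity therefore gives $s\in I$ with

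$$
p_\lambda(t)=\rho\,p_\lambda(s),\qquad 0<t-s\le\frac{\gamma\log\rho}{1-\eta}.
$$

Lemma 2 provides a unique global minimizer $f$ with risks $P(s)$ and $P(t)$. By (8), we have $\log(1/\delta)=L+O(1)$ and $\log r(f)\le(t-s)/(1-e^{-(s+L)})$. Hence

$$
\limsup_{L\to\infty}\ (k-1)\log(1/\delta)\,\log r(f)\ \le\ \frac{\eta\,\log\rho}{(1-\eta)\big(1-e^{-\eta(1-\eta)}\big)} .
$$

The right side tends to $\log\rho$ as $\eta\downarrow0$. Together with the lower bound, a diagonal choice of $\eta$ and $L$ gives the required sequence. ∎
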